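# How Much Guidance Can a Diffusion Model Take? Sharp Thresholds for Support Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Azangulov et al. (2025) proved that adaptive diffusion guidance ends in the conditional support if the class has positive probability and the weight is bounded and uniformly above $-1/2$. We determine how far these assumptions can be relaxed. The critical size of the weight is the signal-to-noise ratio $\lambda$. Let $b_k$ be the running average of the weight divided by $\lambda$, evaluated at $\lambda=2^k$. For all data, the sampler converges to a point of the support if $\sum b_k<\infty$, approaches the support if $\sup b_k<\infty$, and keeps returning arbitrarily close to it if $\sum 1/b_k=\infty$. Each condition is necessary: for every nonnegative deterministic schedule that violates it, we construct a counterexample with exact scores, a uniform conditional law and a continuous positive classifier. We also locate the lower boundary, which lies below $-1/2$ by an iterated-logarithm term. For conditions of probability zero, the ceiling for approaching the support falls from order $\lambda$ to order one.

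## 1 Introduction

Conditional diffusion models are usually sampled with guidance (Dhariwal and Nichol, 2021; Ho and Salimans, 2022). The conditional score is replaced by
$$\nabla\log p_t(x|c)+w\nabla\log p_t(c|x),$$
and the weight $w$ may depend on time and on the trajectory. The output no longer has law $p(\cdot|c)$. A minimal requirement is that it still belongs to $\Omega:=\operatorname{supp}p(\cdot|c)$.

Azangulov et al. (2025, Theorem 3 and Remark 4) prove this for compactly supported data with $p(c)>0$, provided that
$$-\tfrac12+\varepsilon\le w\le C_{\max}.$$
They then optimize $w$ by stochastic control. The resulting feedback divides by the squared norm of the guiding field, so it obeys neither bound a priori. This raises the question of which constraints an adaptive policy really needs in order to end on the data.

### 1.1 Related Works

The theorem above is the closest result, and our analysis starts from the Itô identity behind it. Li and Jiao (2025) found a related identity for the reciprocal classifier probability. Chidambaram et al. (2024) study constant guidance for one-dimensional mixtures, and show that strong guidance with inexact scores can leave the support. Cao et al. (2026) prove that constant guidance approaches the support for classes on disjoint convex sets, including for deterministic and discretized samplers. All these support guarantees concern bounded weights.

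A second line of work studies score errors. Pidstrigach (2022) uses Girsanov's theorem. Li et al. (2025) identify $o(\sigma^{-2})$, where $\sigma$ is the noise level, as a score accuracy that suffices for concentration on a manifold. Liao (2026) treats finitely supported data under weighted integral conditions, and Alieva et al. (2026) allow relative errors for manifold data. Our Lemma 2 is a pathwise statement of this kind for arbitrary compact supports. Such results assume that the perturbation is small. For guidance, the size of the perturbation is what has to be determined.

One of our counterexamples adapts the classical spiralling gradient flow (Palis and de Melo, 1982; Absil et al., 2005).

### 1.2 Our Contributions

First, we give necessary and sufficient growth conditions for three forms of support recovery (Theorems 3 and 4). No monotonicity or continuity of the schedule is required. For $w=\lambda(\log\lambda)^\gamma$ at large $\lambda$, they read as follows.

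| Range | Holds for all data | Occurs for some data |
|---|---|---|
| $\gamma<-1$ | the sample converges to a point of $\Omega$ | |
| $-1\le\gamma\le0$ | its distance to $\Omega$ tends to $0$ | it has no limit |
| $0<\gamma\le1$ | its distance to $\Omega$ has $\liminf$ equal to $0$ | it makes unbounded excursions |
| $\gamma>1$ | | it tends to infinity |

Second, we find the exact lower boundary for negative guidance (Theorem 7). Third, we show that a bounded average weight is the exact condition for approaching the support when $p(c)=0$ is allowed (Theorem 8).

## 2 Background

### 2.1 Guidance

Let the data law $p$ be supported in a ball $B(0,R)\subset\mathbb R^d$, and write $q=p(\cdot|c)$. Except in Section 3.4, we assume $L:=\log(1/p(c))<\infty$. With Ornstein–Uhlenbeck noising, the guided sampler on $[0,T)$ is
$$dY_t=\big[Y_t+2\nabla\log p_{T-t}(Y_t|c)+2w\nabla\log p_{T-t}(c|Y_t)\big]dt+\sqrt2\,d\bar B_t .$$
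The initial law is arbitrary. We write $Y_T=\lim_{t\to T}Y_t$ when this limit exists in $\mathbb R^d$.

A *policy* is a progressively measurable $w$ with locally integrable paths. A *schedule* is a deterministic, locally bounded policy.

### 2.2 Signal-to-Noise Coordinates

We use the coordinates of stochastic localization (Eldan, 2013; Montanari, 2023):
$$\lambda=\sigma^{-2}=\frac1{e^{2(T-t)}-1}\in[\lambda_0,\infty),\qquad y_\lambda=e^{T-t}Y_t,\qquad Z_\lambda=\lambda y_\lambda .$$
Since $e^{T-t}\to1$, each limiting statement below can be proved for $y$ in place of $Y$. For $\nu\in\{p,q\}$, put
$$\Psi^\nu_\lambda(z)=\log\int e^{z\cdot x-\lambda|x|^2/2}\,\nu(dx),\qquad m^\nu=\nabla\Psi^\nu .$$
The normalized integrand is the *posterior* under $\nu$, and $m^\nu$ is its mean. Both means are bounded and Lipschitz in $z$. Define
$$G=\Psi^q-\Psi^p=\log\frac{p_{T-t}(c|Y_t)}{p(c)}\le L,\qquad g=\nabla G=m^q-m^p .$$
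Tweedie's formula and $d\lambda=2\lambda(1+\lambda)\,dt$ turn the sampler into
$$dZ=(m^q+wg)\,d\lambda+dB, \tag{1}$$
where $B$ is a Brownian motion with $B_{\lambda_0}=0$.

Since $\partial_\lambda\Psi^\nu+\frac12\Delta\Psi^\nu+\frac12|m^\nu|^2=0$, Itô's formula gives
$$d\Psi^\nu=m^\nu\cdot dZ-\tfrac12|m^\nu|^2\,d\lambda. \tag{2}$$
Subtracting the two cases recovers Lemma 1 of Azangulov et al. (2025):
$$dG=(\tfrac12+w)|g|^2\,d\lambda+g\cdot dB. \tag{3}$$

Throughout, $U(\lambda)=\int_{\lambda_0}^\lambda|w||g|$ is the total push exerted by guidance.

## 3 Theoretical Results for Support Recovery

Proofs not given here are in Appendix A.

### 3.1 Guarantees for Unbounded Guidance

Guidance costs $w^2|g|^2/2$ per unit of $\lambda$ in relative entropy, while (3) pays only for $|w||g|^2$. For unbounded weights we therefore work directly with the second quantity.

**Lemma 1.** *If $w\ge-\frac12$, then $\int_{\lambda_0}^\infty(1+|w|)|g|^2\,d\lambda<\infty$ almost surely.*

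*Proof.* By (3), the continuous local martingale $\int g\cdot dB$ is bounded above by $L-G_{\lambda_0}$. Hence it converges and $\int|g|^2<\infty$. Then (3) gives $\int(\frac12+w)|g|^2<\infty$. ∎

The next lemma replaces the change of measure.

**Lemma 2.** *For any policy, almost surely:*

1. *$\operatorname{dist}(y_{\lambda_n},\Omega)\to0$ along every sequence $\lambda_n\to\infty$ with $U(\lambda_n)/\lambda_n\to0$.*
2. *If $\int^\infty\lambda^{-1}dU(\lambda)<\infty$, then $y_\lambda$ converges to a point of $\Omega$.*

The two lemmas are connected by Cauchy–Schwarz through the *loads*
$$b_k=4^{-k}\int_{\lambda_0}^{2^k}(1+|w|)\,d\lambda,\qquad k\ge1,\ 2^k>\lambda_0 .$$
The added $1$ only keeps $b_k$ positive. By Tonelli's theorem,
$$\sum_k b_k<\infty\iff\int_{\lambda_0}^\infty|w|\lambda^{-2}\,d\lambda<\infty\iff\int_0^T|w|\,dt<\infty. \tag{4}$$

**Theorem 3.** *For every policy $w\ge-\frac12$, the following implications hold almost surely.*

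- **(a)** *If $\sum b_k<\infty$, then $Y_T$ exists and lies in $\Omega$.*
- **(b)** *If $\sup b_k<\infty$, then $\operatorname{dist}(Y_t,\Omega)\to0$.*
- **(c)** *If $\sum1/b_k=\infty$, then $\liminf_{t\to T}\operatorname{dist}(Y_t,\Omega)=0$. In particular, $Y_T\in\Omega$ whenever it exists.*

The hypotheses involve only the weights used along the realized trajectory. A controller can enforce them without knowing the data.

### 3.2 Matching Counterexamples

None of the three conditions can be weakened, even for one fixed schedule.

**Theorem 4.** *Let $w\ge0$ be any schedule.*

- **(a)** *If $\sum b_k=\infty$, there are data in dimension at most two for which, with positive probability, $Y_T$ does not exist.*
- **(b)** *If $\sup b_k=\infty$, there are data on $[-1,0]$ for which $\limsup_{t\to T}Y_t=+\infty$ almost surely.*
- **(c)** *If $\sum1/b_k<\infty$, there are data on $[-1,0]$ for which $Y_t\to+\infty$ almost surely.*

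*In each case $q$ is uniform on an interval or a disc, $\operatorname{supp}p=\Omega$, and $p(c|x)$ is continuous and positive on $\Omega$.*

The mechanism in (b) and (c) is as follows. At distance $y$ beyond the edge of the data, the posterior lives within about $1/(\lambda y)$ of that edge. Moving outward therefore reads the classifier at a finer scale. A small rise in $p(c|x)$ within $2^{-k}$ of the edge becomes, at $\lambda=2^k$, a slope extending a macroscopic distance outside the support. We place a summable rise at each scale.

The sampler can also converge to a wrong point.

**Proposition 5.** *Let $q$ be uniform on $[-1,0]=\operatorname{supp}p$, and let $p(c|x)=1/(1+|x|^\beta)$ with $0<\beta\le1$. For $w=\kappa\lambda^{1+\beta}$ with $\kappa>0$, almost surely*
$$Y_T=\big(\kappa\beta\,\Gamma(1+\beta)\big)^{1/(2+\beta)}>0 .$$

For example, take the analytic classifier $1/(1-x)$ and $w=\sigma^{-4}$. All the data lie in $[-1,0]$ and the scores are exact, yet the sampler outputs $1$ with probability one.

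The load also governs the overshoot under early stopping, including for bounded weights.

**Proposition 6.** *Fix $\lambda>\lambda_0$ and a schedule $w\ge0$. Put $A=\int_{\lambda_0}^\lambda w$ and start from $Y_0\sim p_T(\cdot|c)$. Then*
$$\big(\mathbb E\operatorname{dist}(y_\lambda,\operatorname{conv}\Omega)^2\big)^{1/2}\le\sqrt{AL}/\lambda+\sqrt{d/\lambda}.$$
*There are two-point data for which, in probability as $L\to\infty$,*
$$L^{-1/2}\operatorname{dist}(y_\lambda,\operatorname{conv}\Omega)\to\frac{A}{\lambda\sqrt{A+\lambda/2}} .$$

Thus, for a rare class and a large average weight $\bar w=A/\lambda$, the worst overshoot is asymptotically $\sigma\sqrt{\bar w\log(1/p(c))}$.

### 3.3 Negative Guidance

Theorem 3 includes $w=-\frac12$, and one can go slightly lower. Call a nonincreasing $\eta:[\lambda_0,\infty)\to[0,\infty)$ *$D$-admissible* if a one-dimensional Brownian motion satisfies
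$$\sup_{\lambda\ge\lambda_0}\Big(B_\lambda-D\int_{\lambda_0}^\lambda\eta\Big)=\infty\quad\text{almost surely.}$$

**Theorem 7.** *Let $D>0$.*

- **(a)** *If $\eta$ is $D$-admissible and $\operatorname{diam}\operatorname{supp}p\le D$, then Theorem 3 holds for every policy $w\ge-\frac12-\eta$.*
- **(b)** *If $\eta$ is not $D$-admissible, let $0<p(c)<1$, and put class $c$ at $0$ and the remaining mass at $-D$. With positive probability, the schedule $w=-\frac12-\eta$ gives $Y_T=-(\frac12+\eta(\infty))D\notin\Omega$.*

*In particular, a floor equal to $-\frac12-\kappa\sqrt{(\log\log\lambda)/\lambda}$ for large $\lambda$ is admissible exactly when $\kappa\le1/(\sqrt2D)$.*

### 3.4 Conditions of Probability Zero

With continuous prompts or exact measurements, $p(c)$ may vanish. We then assume only that $q$ is a probability measure with $\Omega\subseteq\operatorname{supp}p$, and we guide with the difference of the two scores. Equations (1)–(3) still hold, but $G=\Psi^q-\Psi^p$ need not be bounded above.

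**Theorem 8.** *Let $w\ge-\frac12+\varepsilon$ be a policy, where $\varepsilon>0$. For every such pair $(p,q)$, almost surely on the event $\{\sup_k2^kb_k<\infty\}$, we have $\operatorname{dist}(Y_t,\Omega)\to0$.*

*Conversely, for every schedule $w\ge0$ with $\sup_k2^kb_k=\infty$, there is such a pair on $[-1,0]$ for which $\limsup_{t\to T}Y_t=+\infty$ almost surely.*

The condition says that the running average of $|w|$ in $\lambda$ is bounded. So, for approaching the support, one can dispense with bounded weights or with $p(c)>0$, but a null condition still requires weights that are bounded on average.

## 4 Limitations and Future Work

We treat the continuous-time SDE with exact scores. The thresholds are worst-case over the data, and separated classes may tolerate much faster growth. The failures in Theorems 4(a) and 7(b) are proved only with positive probability. We do not know whether Theorem 4(a) holds in dimension one. Theorem 8 concerns the distance to the support for the worst null condition. It does not address existence of the limit, or the threshold for almost every condition.

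## 5 Conclusion

For a class of positive probability, support recovery tolerates weights from just below $-1/2$ up to about the signal-to-noise ratio. Near the upper end it is lost in three stages, each with an exact criterion. The guarantees hold for all adaptive policies, and deterministic schedules already show that they are sharp.

## A Missing Proofs and Calculations

The constant $C$ may change from line to line. We repeatedly use that $\sup_{u\le\lambda}|B_u|=o(\lambda)$ almost surely.

### A.1 Proof of Lemma 2

Let $\xi=y-m^q$ and
$$\Phi=\frac{|Z|^2}{2\lambda}-\Psi^q=-\log\int e^{-\lambda|y-x|^2/2}\,q(dx).$$
The relative entropy of the posterior with respect to $q$ is $\Phi-\frac\lambda2\mathbb E|y-X|^2$, where $X$ follows that posterior. It is nonnegative, so
$$\max\{|\xi|^2,\operatorname{dist}(y,\Omega)^2\}\le\frac{2\Phi}\lambda\le(|y|+R)^2. \tag{5}$$
The upper bound is immediate from the definition. By (1), (2) and Itô's formula,
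$$d\Phi=\Big(-\tfrac12|\xi|^2+w\,\xi\cdot g+\frac d{2\lambda}\Big)d\lambda+\xi\cdot dB .$$

Put $\rho=\sqrt{1+\Phi}$. Its Itô correction is nonpositive, and $|\xi|/(2\rho)\le(2\lambda)^{-1/2}$ by (5). Therefore
$$d\rho\le\frac{dU}{\sqrt{2\lambda}}+\frac d{4\lambda}\,d\lambda+dM,\qquad d\langle M\rangle\le\frac{d\lambda}{2\lambda},$$
for a continuous local martingale $M$. Writing $M$ as a time-changed Brownian motion gives $\sup_{u\le\lambda}|M_u|=O(\log\lambda)$. Almost surely, simultaneously for all $\lambda_0\le\mu\le\lambda$,
$$\rho_\lambda\le\rho_\mu+\int_\mu^\lambda\frac{dU(u)}{\sqrt{2u}}+C_*\log(2+\lambda), \tag{6}$$
where $C_*$ is a finite random constant.

**Part 1.** Fix $K>1$ and take $\mu_n=\lambda_n/K$. Since $U(\mu_n)=o(\mu_n)$, equation (1) gives $\limsup|y_{\mu_n}|\le R$. By (5),
$$\limsup\rho_{\mu_n}/\sqrt{\lambda_n}\le R\sqrt{2/K}.$$
The integral in (6) is at most $U(\lambda_n)/\sqrt{2\mu_n}=o(\sqrt{\lambda_n})$. Using (5) again, $\limsup\operatorname{dist}(y_{\lambda_n},\Omega)\le2R/\sqrt K$. Let $K\to\infty$.

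**Part 2.** By (5), (6) with $\mu=\lambda_0$, and Tonelli's theorem,
$$\int_{\lambda_0}^\infty\frac{|\xi|}\lambda\,d\lambda\le\sqrt2\int_{\lambda_0}^\infty\frac{\rho_\lambda}{\lambda^{3/2}}\,d\lambda\le C_*'+2\int_{\lambda_0}^\infty\frac{dU(u)}u<\infty ,$$
with $C_*'$ finite. Hence all three terms in
$$dy=-\frac\xi\lambda\,d\lambda+\frac{wg}\lambda\,d\lambda+\frac{dB}\lambda \tag{7}$$
have convergent integrals. Dominated convergence gives $U(\lambda)/\lambda\to0$, so the limit lies in $\Omega$ by Part 1. ∎

### A.2 Proof of Theorem 3

Put $E(\lambda)=\int_{\lambda_0}^\lambda|w||g|^2$, which is bounded by Lemma 1. For $\mu\le\lambda\le2^k$, Cauchy–Schwarz gives
$$\big(U(\lambda)-U(\mu)\big)^2\le4^kb_k\big(E(\lambda)-E(\mu)\big). \tag{8}$$

**(a)** By (4), $\big(\int\lambda^{-1}dU\big)^2\le E(\infty)\int|w|\lambda^{-2}d\lambda<\infty$. Apply Lemma 2(2).

**(b)** Apply (8) with $2^{k-1}<\lambda\le2^k$ to get
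$$\limsup_{\lambda\to\infty} U(\lambda)^2/\lambda^2\le4\big(E(\infty)-E(\mu)\big)\sup_kb_k.$$
Let $\mu\to\infty$ and apply Lemma 2(1).

**(c)** Suppose that $\liminf\operatorname{dist}(y_\lambda,\Omega)>0$. By Lemma 2(1), there is $\delta>0$ with $U(\lambda)\ge\delta\lambda$ for all large $\lambda$. Let $\mu_k$ be the first time that $U$ reaches $\delta2^k$. Then $\mu_k\le2^k$ for large $k$, and (8) on $[\mu_{k-1},\mu_k]$ yields
$$1/b_k\le4\delta^{-2}\big(E(\mu_k)-E(\mu_{k-1})\big).$$
The right side is summable, so $\sum1/b_k<\infty$. ∎

### A.3 Proof of Theorem 4(b), (c) and Proposition 5

**A family of examples.** Let $F(r)=\int_0^rF'$, where $F'$ is positive, nonincreasing and integrable on $(0,1]$. Let $q$ be uniform on $[-1,0]$, and set
$$p(dx)\propto(1+F(|x|))\,q(dx),\qquad p(c|x)=\frac1{1+F(|x|)} .$$
Then $p(\cdot|c)=q$. Under the $q$-posterior, $S=|X|$ has density proportional to $e^{-zr-\lambda r^2/2}$ on $[0,1]$, and
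$$g=\frac{\operatorname{Cov}(S,F(S))}{1+\mathbb EF(S)}\ge0. \tag{9}$$

For $\lambda\ge1$, put $\ell=1/\max(z,\sqrt\lambda)$. We claim that
$$Cg\ge\begin{cases}\ell^2F'(\ell),&z\ge0,\\ F'(1)/\lambda,&-\lambda\le z<0.\end{cases} \tag{10}$$
In both cases, choose an interval $I\subset[0,1]$ of length $\ell/2$ with an endpoint at the mode of $S$. The mode is $0$ in the first case and $-z/\lambda$ in the second. The density divided by its maximum is at least $e^{-1}$ on $I$, and its integral is at most $3\ell$. So the density is at least $1/(3e\ell)$ on $I$. With $S'$ an independent copy of $S$,
$$\operatorname{Cov}(S,F(S))=\tfrac12\mathbb E\big[(S-S')(F(S)-F(S'))\big]\ge C^{-1}\ell^2\inf_IF' .$$
This proves (10).

Next, let $Z^0$ be the unguided solution with the same starting point and noise. Since $wg\ge0$ and $m^q$ is Lipschitz, Gronwall's inequality gives $Z\ge Z^0$. The unguided sampler is exact, so $Z^0_\lambda/\lambda$ converges to a draw from the $q$-posterior at $(\lambda_0,Z_{\lambda_0})$. This draw exceeds $-1$ almost surely. Hence $Z_\lambda\ge-\lambda$ after some finite random time $\lambda_*\ge1$, and (10) applies from then on.

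**Theorem 4(b) and (c).** We first choose summable $a_k\ge0$.

- In (b), take increasing $k_n$ with $b_{k_n}\ge n^3$. Set $a_{k_n}=n^{-2}$ and all other $a_k=0$. Then $\limsup a_kb_k=\infty$.
- In (c), take $a_k=b_k^{-1}r_k^{-1/2}$, where $r_k=\sum_{j\ge k}1/b_j$. Then $a_k\le2(\sqrt{r_k}-\sqrt{r_{k+1}})$ and $a_kb_k\to\infty$.

Define
$$F'(r)=\sum_ka_k\min\{2^k,\,2^{-k}r^{-2}\},$$
so that $F(1)\le2\sum a_k<\infty$.

Let $u_k=2^{-k}U(2^k)$. Because $m^q\le0$, for large $k$ we have $Z_\lambda\le(1+u_k)2^k$ throughout $[\lambda_*,2^k]$. On this interval $\ell\ge2^{-k}/(1+u_k)$, and both cases of (10) give
$$Cg\ge a_k2^{-k}(1+u_k)^{-2}.$$
Multiplying by $w$ and integrating over $[\lambda_*,2^k]$, we obtain
$$Cu_k(1+u_k)^2\ge a_k\big(b_k-o(1)\big).$$
So $\limsup u_k=\infty$ in (b), and $u_k\to\infty$ in (c). Finally, $m^q\ge-1$ gives $y_\lambda\ge u_k/2-1-o(1)$ on $[2^k,2^{k+1}]$. ∎

**Proposition 5.** Take $F(r)=r^\beta$, and let $y_*$ be the claimed limit. Fix $\varepsilon>0$. Uniformly over $z\ge\varepsilon\lambda$, the moments of $zS$ converge to those of a standard exponential variable as $\lambda\to\infty$. By (9),
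$$g\sim\big(\Gamma(2+\beta)-\Gamma(1+\beta)\big)z^{-1-\beta}=\beta\,\Gamma(1+\beta)z^{-1-\beta}.$$
Thus, uniformly over $y\ge\varepsilon$,
$$m^q+wg=y_*(y_*/y)^{1+\beta}+o(1).$$
For $-1\le y\le\varepsilon$ and large $\lambda$, (10) bounds this drift below by $-1+C^{-1}\min\{\lambda^\beta,\varepsilon^{-1-\beta}\}$. This exceeds $y_*$ if $\varepsilon$ is chosen small.

Consequently, for each $\delta>0$ and all large $\lambda$, the drift is at least $y_*$ when $-1\le y\le y_*-\delta$, and at most $y_*$ when $y\ge y_*+\delta$. Since $B_\lambda=o(\lambda)$, the absolutely continuous function $Z_\lambda-B_\lambda-(y_*-2\delta)\lambda$ eventually has derivative at least $2\delta$ whenever it is nonpositive. It therefore becomes nonnegative and stays so. Hence $\liminf y_\lambda\ge y_*-2\delta$. The symmetric argument gives $\limsup y_\lambda\le y_*+2\delta$. ∎

### A.4 Proof of Theorem 4(a)

By part (b), we may assume $\sup b_k<\infty$. Put $\omega=w/\lambda^2$. Then, for large $\lambda$,
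$$\int_{\lambda_0}^\lambda\omega\le C\log\lambda,\qquad\int_{\lambda_0}^\infty\omega=\infty. \tag{11}$$
One data distribution will work for all such schedules.

**Construction.** Outside the closed unit disc, use polar coordinates $(1+s,\varphi)$ and define
$$\psi=10\log(1/s)-\varphi,\qquad f=-s^3(2-\cos\psi).$$
Set $f=0$ on the closed unit disc. Derivatives of order $j\le2$ are $O(s^{3-j})$ as $s\to0$, so $f\in C^2(\mathbb R^2)$. Moreover,
$$\partial_sf=s^2P(\psi),\qquad P(\psi)=10\sin\psi+3\cos\psi-6,\qquad\partial_\varphi f=s^3\sin\psi .$$
Let $q$ be uniform on $\Omega=\{|x|\le3\}$, and take $p\propto e^{-f}q$ and $p(c|x)=e^{f(x)}$.

**Reduction to a gradient flow.** Let $|y|\le2$ and let $\lambda$ be large. Under the $p$-posterior, $\mathbb E|X-y|=O(\lambda^{-1/2})$, because $f$ is bounded on $\Omega$. Integration by parts gives
$$\mathbb E[\nabla f(X)+\lambda(X-y)]=O(\lambda e^{-\lambda/2}).$$
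The same identity holds for $q$ with $f$ replaced by $0$. Hence
$$\xi=O(e^{-\lambda/2}),\qquad\lambda g=\nabla f(y)+O(\lambda^{-1/2}).$$

The process $\int_\lambda^\infty u^{-1}dB_u$ is a Brownian motion in the variable $1/\lambda$. For large $\lambda_1$, the event
$$\mathcal E=\Big\{\Big|\int_\lambda^\infty u^{-1}dB_u\Big|\le\lambda^{-1/3}\text{ for all }\lambda\ge\lambda_1\Big\}$$
therefore has positive probability. It is independent of $y_{\lambda_1}$. Define, path by path,
$$\hat y_\lambda=y_\lambda+\int_\lambda^\infty\frac{dB_u}u-\int_\lambda^\infty\mathbf 1_{\{|y_u|\le2\}}\frac{\xi_u}u\,du .$$
On $\mathcal E$ we have $|\hat y-y|\le2\lambda^{-1/3}$. By (7), $\hat y$ is absolutely continuous. While $|\hat y|\le3/2$, it satisfies
$$\hat y'=\omega\big(\nabla f(\hat y)+e\big),\qquad|e|\le C_1\lambda^{-1/3},$$
with $C_1$ independent of $\lambda_1$. Lifting the angle of $\hat y$ continuously, we get
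$$s'=\omega\big(s^2P(\psi)+e_1\big),\qquad\varphi'=\omega\Big(\frac{s^3\sin\psi}{(1+s)^2}+e_2\Big),\qquad|e_i|\le C_1\lambda^{-1/3}.$$

**Trapping.** Consider the conditions
$$\varphi>9,\qquad\tfrac15<\psi<\tfrac\pi2,\qquad C_1\lambda^{-1/3}<s^3/100. \tag{12}$$
The drift of (1) is bounded on $[\lambda_0,\lambda_1]$, so $y_{\lambda_1}$ has full support by Girsanov's theorem. Thus, for large $\lambda_1$, there is positive probability that $\mathcal E$ occurs and that (12) holds at $\lambda_1$ with $\varphi<11$. We show that (12) then holds forever.

While it holds, $s=e^{-(\varphi+\psi)/10}<\frac12$ and $\sin\psi>0.19$. Hence $\omega s^3/20\le\varphi'\le2\omega s^3$. Since $e^{0.3\varphi}s^3=e^{-0.3\psi}\in[0.6,1]$,
$$0.009\,\omega\le(e^{0.3\varphi})'\le0.6\,\omega. \tag{13}$$
So the first condition in (12) cannot fail. By (11) and (13), $s^3\ge1/(C\log\lambda)$ with $C$ independent of $\lambda_1$. So the third condition cannot fail if $\lambda_1$ is large.

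For the second condition, $\psi'=-10s'/s-\varphi'$ gives
$$\psi'=-10\,\omega s\big(P(\psi)+e_3\big),\qquad|e_3|\le\frac s{100}+\frac{s^2}5<\frac1{10}.$$
We have $P(1/5)\le-1$ and $P(\pi/2)=4$. Thus $\psi$ is nondecreasing near $1/5$ and nonincreasing near $\pi/2$, and it reaches neither endpoint.

Now (11) and (13) give $\varphi\to\infty$, and so $s\to0$. Every point of the unit circle is a limit point of $\hat y$, and hence of $Y_t$. ∎

### A.5 Proof of Proposition 6

Write $Z_{\lambda_0}=\lambda_0X+\sqrt{\lambda_0}\,\zeta$, with $X\sim q$ and $\zeta$ standard normal. Put $N_u=\sqrt{\lambda_0}\,\zeta+B_u$. By (1),
$$\lambda\operatorname{dist}(y_\lambda,\operatorname{conv}\Omega)\le U(\lambda)+|N_\lambda| ,\qquad \mathbb E|N_\lambda|^2=\lambda d.$$
The quantity $\mathbb EG_{\lambda_0}$ is a relative entropy, so it is nonnegative. Cauchy–Schwarz and (3) give $\mathbb EU(\lambda)^2\le A\,\mathbb E\int_{\lambda_0}^\lambda w|g|^2\le AL$. This proves the upper bound.

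For the example, put class $c$ at $0$ with mass $e^{-L}$ and the rest at $-r$. Then $m^q=0$, and the posterior log-odds $\Lambda$ of class $c$ satisfy
$$\Lambda_u=\log\frac{p(c)}{1-p(c)}+rZ_u+\frac{ur^2}2,\qquad g=\frac r{1+e^{\Lambda}}. \tag{14}$$
Choose $r$ so that $r^2(A+\lambda/2)=L-L^{3/4}$. Since $Z_u\le N_u+rA$,
$$\sup_{u\le\lambda}\Lambda_u\le-L^{3/4}+r\sup_{u\le\lambda}|N_u|+o(1)\to-\infty .$$
Thus $g/r\to1$ uniformly on $[\lambda_0,\lambda]$, and $Z_\lambda/r\to A$. ∎

### A.6 Proof of Theorem 7

**(a)** Appendix A.2 uses the lower bound on $w$ only through Lemma 1, so it suffices to extend that lemma.

Put $\tau(\lambda)=D^{-2}\int_{\lambda_0}^\lambda|g|^2$. Since $|g|\le D$, we have $\lambda\ge\lambda_0+\tau(\lambda)$. On an enlarged probability space, $\int_{\lambda_0}^\lambda g\cdot dB=D\tilde B_{\tau(\lambda)}$ for a Brownian motion $\tilde B$. By (3) and the monotonicity of $\eta$,
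$$L-G_{\lambda_0}\ge D\Big(\tilde B_{\tau(\lambda)}-D\int_0^{\tau(\lambda)}\eta(\lambda_0+u)\,du\Big).$$
Admissibility forces $\tau(\infty)<\infty$. The martingale in (3) therefore converges, and $\int(\frac12+\eta+w)|g|^2<\infty$. As $\eta$ is bounded, the conclusion of Lemma 1 follows.

**(b)** Choose $\lambda_1>\lambda_0$, with $\eta(\lambda_1)\le\frac14$ if $\eta(\infty)=0$. Put
$$N_\lambda=D(B_\lambda-B_{\lambda_1})-D^2\int_{\lambda_1}^\lambda\eta,\qquad J=\int_{\lambda_1}^\infty e^{N_\lambda}d\lambda .$$

We first show that $\mathbb P(J<\infty)>0$. If $\eta(\infty)>0$, this follows from $B_\lambda=o(\lambda)$. Otherwise $e^N$ has drift $D^2(\frac12-\eta)e^N\ge D^2e^N/4$. Stopping at the first time $T_n$ that $N=n$ gives
$$\mathbb E\int_{\lambda_1}^{T_n}e^N\,d\lambda\le4e^n/D^2.$$
So $J<\infty$ almost surely on $\{\sup N<\infty\}$, an event of positive probability by assumption.

Now use (14) with $r=D$. It gives $\Lambda=\Lambda_{\lambda_1}+N+K$, where $K_{\lambda_1}=0$ and
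$$0\le K'=D^2(\tfrac12+\eta)\frac{e^\Lambda}{1+e^\Lambda}\le Ce^{\Lambda_{\lambda_1}+N+K}.$$
Hence $1-e^{-K}\le Ce^{\Lambda_{\lambda_1}}J$. The variable $\Lambda_{\lambda_1}$ has full support and is independent of $J$, so the right side is at most $\frac12$ with positive probability. On that event $K\le\log2$ and $\int e^\Lambda d\lambda<\infty$. By (1) and (14), $Z_\lambda/\lambda\to-(\frac12+\eta(\infty))D$.

**The critical constant.** Let $\eta=\kappa\sqrt{(\log\log\lambda)/\lambda}$ for large $\lambda$. Then $\int_{\lambda_0}^\lambda\eta$ is asymptotic to $2\kappa\sqrt{\lambda\log\log\lambda}$ and exceeds it by at most a constant. If $2\kappa D>\sqrt2$, the law of the iterated logarithm shows that $\eta$ is not admissible.

For $2\kappa D\le\sqrt2$, we use Kolmogorov's test (Itô and McKean, 1965). It states that if $h$ is positive, continuous and increasing with $\int^\infty he^{-h^2/2}\,d\lambda/\lambda=\infty$, then almost surely $B_\lambda>\sqrt\lambda\,h(\lambda)$ for arbitrarily large $\lambda$. This applies to $h=\sqrt{2\log\log\lambda+1}$. Since $\sqrt\lambda\,h-\sqrt{2\lambda\log\log\lambda}\to\infty$, the function $\eta$ is admissible. ∎

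### A.7 Proof of Theorem 8

**Sufficiency.** Fix $\delta\in(0,1)$. By compactness, $\pi_\delta=\inf_{x\in\Omega}p(B(x,\delta))>0$. Write $\Delta=\operatorname{dist}(y,\Omega)$. Restricting the $p$-integral to a ball around a nearest point of $\Omega$ gives
$$G\le\tfrac\lambda2\big((\Delta+\delta)^2-\Delta^2\big)+\log(1/\pi_\delta).$$
By (1), $\lambda\Delta\le2R\lambda+U+o(\lambda)$. The martingale in (3) is $o(\lambda)$ because $g$ is bounded. Also $\frac12+w\ge\min(1,2\varepsilon)|w|$. Therefore
$$\int_{\lambda_0}^\lambda|w||g|^2\le C\delta\,\big(U(\lambda)+\lambda\big)+o(\lambda).$$

On the stated event, $\int_{\lambda_0}^\lambda|w|=O(\lambda)$. By Cauchy–Schwarz, $u=U(\lambda)/\lambda$ satisfies $u^2\le C_*\delta(u+1)+o(1)$, with $C_*$ finite and independent of $\delta$. Letting $\delta\to0$ gives $u\to0$. Lemma 2, whose proof does not use $p(c)>0$, completes the argument.

**Necessity.** Choose $\lambda_n\uparrow\infty$ with $\int_{\lambda_0}^{\lambda_n}w\ge2n^2\lambda_n$. Let $q=\delta_0$ and $p=\sum_{n\ge1}a_n\delta_{-1/n}$, where the positive masses satisfy
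$$\sum_{j>n}a_j\le a_ne^{-2\lambda_n}.$$
Then $0\in\operatorname{supp}p$, and $g=-m^p$ is positive and decreasing in $z$.

At $z=n\lambda_n$ and $\lambda\le\lambda_n$, atom $n$ has unnormalized posterior weight at least $a_ne^{-2\lambda_n}$. This is at least the combined weight of all later atoms. Hence $g\ge1/(2n)$ for all $z\le n\lambda_n$ and $\lambda\le\lambda_n$.

Suppose that $U(\lambda_n)\le(n-1)\lambda_n$ for some large $n$. Then $Z\le n\lambda_n$ throughout $[\lambda_0,\lambda_n]$. The bound on $g$ gives $U(\lambda_n)\ge n\lambda_n$, a contradiction. Thus $y_{\lambda_n}\ge n-1-o(1)\to\infty$ almost surely. ∎
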